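# The tradeoff between memory and replay in linear off-policy evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear off-policy evaluation (OPE), the accuracy of LSTDQ is governed by feature-dynamics coverage and is unaffected by the conditioning of the features. Its cost is a $d\times d$ matrix. Temporal-difference methods keep only $O(d)$ numbers and compensate by replaying the data. We determine the exchange rate between these two resources. Any learner with $W\ge d$ words of working memory that sweeps $p$ times over $n$ i.i.d. transitions needs
$$pW=\Omega(d^2/\log^3 n)$$
to reach constant accuracy on certain instances with constant coverage. Words are as long as the entries of the features, which have polynomially many bits. The learner may use unlimited computation and annotate each transition without limit. LSTDQ solves the same instances with $n=O(d)$ and $pW=O(d^2)$, so for polynomial sample sizes the whole tradeoff is tight up to logarithms. The features and value parameters have constant norm, a regime in which regression needs only one pass and linear memory.

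## 1 Introduction

*Data efficiency* is the traditional argument for least-squares methods in policy evaluation (Bradtke & Barto, 1996; Boyan, 1999). Amortila et al. (2026) made it precise under realizability alone. They proved that LSTDQ satisfies
$$\text{Evaluation error}=O\left(\frac{V_{\max}}{1-\gamma}\sqrt{\frac{\widehat C^\pi_\phi\,(d+\log(1/\delta))}{n}}\right),\tag{1}$$
where $\widehat C^\pi_\phi$ is the empirical *feature-dynamics coverage*. This parameter is invariant under changes of basis, and no condition number appears in the bound.

The traditional argument against least squares is its quadratic cost. Temporal-difference (TD) methods store a few vectors, but their guarantees depend on conditioning. The usual remedy is *experience replay* (Lin, 1992), which revisits the same transitions many times. Can a small memory and a moderate amount of replay deliver a guarantee like Eq. (1) more cheaply than LSTDQ?

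Published lower bounds leave this question open, for three reasons.

1. **Small sample gaps.** The bounds for Gaussian regression separate linear from quadratic memory only by a logarithm of the accuracy.
2. **Few passes.** The exponential bounds for learning parities concern finite fields and very few passes.
3. **No hard two-party split.** Communication arguments divide the data so that neither half determines the answer. With a large i.i.d. buffer, either half determines it.

In this paper we prove that the product of memory and sweeps must be nearly $d^2$. A linear-memory learner therefore needs nearly $d$ sweeps, and the conclusion persists up to a factor $d^{o(1)}$ when the buffer holds $\exp(d^{o(1)})$ transitions. The proof hides an instrumental variable behind a sequence of linear masks, each of which doubles the amount of data that a learner fails to exploit.

## 2 Preliminaries

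**Linear OPE.** We consider a finite discounted MDP with rewards in $[0,1]$, a target policy $\pi$, and features $\phi(s,a)\in\mathbb R^d$. The data are $n$ i.i.d. transitions $(s,a,r,s',a')$ with $(s,a)\sim\mu^D$ and $a'\sim\pi(\cdot\mid s')$. The goal is to estimate the return $J(\pi)$. Write $\phi=\phi(s,a)$ and $\phi'=\phi(s',a')$, and let $\phi_0$ be the expected initial feature.

**Assumption 1 (Realizability).** $Q^\pi=\phi^\top\theta^\star$ for some $\theta^\star$.

**Mathematical notation.** For a matrix, $\|X\|$ is the operator norm and $|X|$ is the Frobenius norm. For a signed measure, $|\mu|$ is its total variation, which we call its mass. We write $\det(\partial_B)$ for the determinant of the matrix of partial derivatives with respect to the entries of $B$.

### 2.1 LSTDQ

Let $\Sigma=\mathbb E[\phi\phi^\top]$ and $A=\mathbb E[\phi(\phi-\gamma\phi')^\top]$.

**Assumption 2 (Invertibility).** $\Sigma$ and $A$ are nonsingular.

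LSTDQ solves the empirical version of $A\theta=\mathbb E[\phi r]$ and returns $\phi_0^\top\theta$. The feature-dynamics coverage is
$$C^\pi_\phi=(1-\gamma)^2\phi_0^\top A^{-1}\Sigma A^{-\top}\phi_0.$$

### 2.2 Learners with Replay

**Definition 1.** An *$(n,p,W)$-learner* has a working memory of $W$ words of $b$ bits and a buffer of $n$ cells. Each cell holds one sample and an unbounded scratch area. The learner makes $p$ sweeps, each visiting the cells in a prescribed direction, forward or backward.

At a visit, it updates its working memory and that cell's scratch area. The update is an arbitrary randomized function of both, of the cell's sample, and of the cell and sweep indices. The output is a function of the final working memory.

The case $p=1$ includes all streaming algorithms. The scratch areas allow methods that cache a gradient or a dual variable for each transition.

## 3 Related Works

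**Coverage and replay.** Li & Jiang (2026) extend the statistical analysis of Amortila et al. (2026) to general function classes. Van Seijen & Sutton (2015) relate replay to least-squares solutions. Du et al. (2017) approximate the LSTD solution by repeated stochastic updates, at rates that depend on conditioning.

**Memory–sample tradeoffs.** Raz (2016) proved that learning parities requires quadratic memory or exponentially many samples. Garg et al. (2019) treated two passes, and Lyu et al. (2023) any constant number. For real regression to accuracy $\varepsilon$ with subquadratic memory, Sharan et al. (2019) proved a one-pass bound of $\Omega(d\log\log(1/\varepsilon))$ samples and asked about ill-conditioned designs. OpenAI (2026) obtained $\Omega(d\log(1/\varepsilon))$. Dagan et al. (2019) proved quadratic space bounds for adversarial streams.

**Techniques.** Costs that multiply across scales appear in the algorithms and oracle bounds of Kelner et al. (2022) and in the recursive memory bounds of Blanchard (2024). These works motivated our construction. Proposition 2 combines the density-restoring partitions of Göös et al. (2017), the inner-product extractor of Chor & Goldreich (1988), and the energy method for projections and slices (Mattila, 2015). Identity (6) is a classical property of Riesz distributions (Faraut & Korányi, 1994).

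## 4 The Memory–Replay Tradeoff

**Special case of $\gamma=0$.** Suppose that $\|\phi\|$ and $\|\theta^\star\|$ are bounded by constants. Averaged projected stochastic gradient descent gives $\mathbb E\|\widehat\theta-\theta^\star\|_\Sigma^2=O(n^{-1/2})$. By Cauchy–Schwarz, its evaluation error is $O((C^\pi_\phi)^{1/2}n^{-1/4})$. One sweep and linear memory thus suffice, regardless of conditioning.

**The case $\gamma>0$.** The features now also serve as instruments. A useful instrument can have enormous coefficients even when $\theta^\star$ is small. Our main result shows that this difficulty affects every algorithm (see Appendix A for the proofs).

**Theorem 1 (Lower Bound).** *There are absolute constants $c,C>0$ such that, for all $d\ge C$ and $b\ge d^3$, there is a family $\mathcal M$ of OPE instances with the following properties.*

1. *The instances share their state space, initial state, feature map and discount $\gamma=1/2$. Feature entries are multiples of $2^{-b}$.*
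2. *Each instance satisfies Assumptions 1 and 2, and*
$$\|\phi\|\le2,\quad\|\theta^\star\|\le2,\quad C^\pi_\phi\le C,\quad\sigma_{\min}(A)\ge2^{-b},\quad J(\pi)\in\{0,1\}.$$
3. *If an $(n,p,W)$-learner with $n\ge2$ and $W\ge d$ has error below $1/2$ with probability at least $2/3$ on every instance, then*
$$pW\ge c\,d^2/\log^3n.$$

**Theorem 2 (Upper Bound).** *If $n\ge Cd$, $W\ge d$ and $pW\ge Cd^2$, an $(n,p,W)$-learner running LSTDQ has error at most $0.1$ with probability at least $0.9$ on every instance in $\mathcal M$.*

**Tightness and consequences.** For polynomial $n$, the two theorems match up to $O(\log^3d)$ at every memory size from $d$ to $d^2$. A TD method with $W=O(d)$ needs $\widetilde\Omega(d)$ sweeps. Since it spends order $d$ operations per visit, it spends $\widetilde\Omega(d^2)$ per transition, as LSTDQ does. Any polynomial saving, $pW\le d^{2-\alpha}$, forces
$$n\ge\exp\big(\Omega(d^{\alpha/3})\big).$$
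Taking $b=d^3$ shows that such learners admit no sample bound polynomial in $d$, $C^\pi_\phi$ and $\log(1/\sigma_{\min}(A))$.

## 5 Understanding the Lower Bound

**Warm-up: one mask.** Replace a sample $g$ by $(z,Kz+\epsilon g)$, where $z\sim N(0,I_m)$ is fresh and the Gaussian *key* $K$ is shared by all samples. Fewer than $m$ samples reveal almost nothing about $g$, because a small change of $K$ explains them equally well. With more samples, a learner can regress out $z$. We show that nesting the masks makes this removal expensive.

### 5.1 Nested Masks

Fix an integer $1\le k\le d^{1/3}$ and set
$$t=\Big\lfloor\frac{d-3}{200(k+1)}\Big\rfloor,\quad m=200t,\quad d_j=d-jm,\quad\epsilon=2^{-\lfloor b/(4k+12)\rfloor},\quad\sigma=2^{-3b}.$$
For $1\le j\le k+1$, draw independent keys $K_j\in\mathbb R^{d_j\times m}$. Their last two rows are zero, and their other entries are independent standard Gaussians. For a matrix $X$ with $d_j$ rows, define
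$$\mathsf E_j(X)=\begin{pmatrix}I_m&0\\K_j&\epsilon X\end{pmatrix},\qquad\mathsf E_{1:j}=\mathsf E_1\circ\cdots\circ\mathsf E_j.$$
Write $\mathcal N[Y]=N(0,YY^\top+\sigma^2I_d)$. For a unit vector $u\in\mathbb R^2$, let $X_u$ be the matrix of the map
$$(h,y)\mapsto(h,u^\top y,y),\qquad h\in\mathbb R^{d_{k+1}-3},\quad y\in\mathbb R^2.$$
A sample from $\mathcal N[\mathsf E_{1:k+1}(X_u)]$ shows $y$ in its last two coordinates and hides $u^\top y$ behind all the masks.

**Theorem 3.** *Let $d\ge C$, $b\ge d^3$, $W\ge d$ and $pW\le cd^2/k^3$. Run a $(2^k,p,W)$-learner on i.i.d. samples from $\mathcal N[\mathsf E_{1:k+1}(X_u)]$. For any two unit vectors $u$, the laws of its output, averaged over the keys, are within $\sqrt\epsilon$ in total variation.*

In this section and its proofs, $n=2^k$. The symbol $\beta$ denotes a factor $(nb)^{O(d^2)}$, whose absolute constant may change between occurrences. Our parameter choices give $\beta=\epsilon^{-o(1)}$ as $d\to\infty$.

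### 5.2 Blocks That Behave Like Few Samples

A contiguous block of cells acts as a randomized machine. In sweep $i$ it receives a memory state $\alpha_i$ and returns a state $\alpha_i'$. Its *behavior* is the array $T(\alpha_1,\alpha_1',\dots,\alpha_p,\alpha_p')$ of probabilities of the returned states, given the received ones. We give arrays the norm
$$\|T\|=\max_{\alpha_1}\sum_{\alpha_1'}\cdots\max_{\alpha_p}\sum_{\alpha_p'}|T(\alpha_1,\alpha_1',\dots,\alpha_p,\alpha_p')|.$$
Behaviors have norm one. Joining adjacent blocks, by summing over the states passed between them, is a bilinear operation $\star$.

For a dyadic block $\mathcal I$ of length $2^j$, let $T_{\mathcal I}(X)$ be its behavior averaged over samples from $\mathcal N[\mathsf E_{1:j}(X)]$. This *block function* depends only on $XX^\top$ and $K_1,\dots,K_j$. If $\mathcal I',\mathcal I''$ are the halves of $\mathcal I$, independence gives
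$$T_{\mathcal I}(X)=T_{\mathcal I'}(\mathsf E_j(X))\star T_{\mathcal I''}(\mathsf E_j(X)).\tag{2}$$

For $X$ with $q$ columns, define the *rank test*
$$\Delta T(X)=2^{-q}\det(\partial_B)\,T(X(I+B))\big|_{B=0}.$$
It vanishes when $T(X)=\mathbb Ef(XG)$ for a smooth $f$ and a Gaussian $G$ with fewer than $q$ columns. Indeed, $\partial_B$ then acts as $X^\top\nabla G^\top$, whose determinant is zero. Our first proposition is a converse: a block with small rank tests is determined by its behavior on low-rank inputs.

**Proposition 1 (Interpolation).** *For each $2t<q\le d$, there are a signed measure $\Pi$ on $q\times2t$ matrices and a positive measure $\Pi'$ on $q\times l$ matrices, $2t<l\le q$, with the following properties. Both have mass at most $\beta$ and are supported on $\|V\|\le2$. The measure $\Pi$ is invariant under left multiplication by orthogonal matrices. For every block function $T$ and every $Y$ with $q$ columns,*
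$$\Big\|T(Y)-\int T(YV)\,d\Pi(V)\Big\|\le\int\|\Delta T(YV)\|\,d\Pi'(V)+\beta\epsilon^t(1+\|Y\|^2).$$

Two such blocks together behave like a function of $4t$ samples. The second proposition shows that a fresh mask makes their rank tests small again, even if the rest of the buffer knows the key and interacts with them repeatedly.

**Proposition 2 (Interactive Masking).** *Let $K\in\mathbb R^{t\times m}$ and $Z\in\mathbb R^{m\times4t}$ be independent standard Gaussian matrices. Alice sees $K$, and Bob sees $(Z,KZ+S)$. They use private randomness and exchange $\rho$ alternating messages of fixed lengths, Alice first, totaling $M\ge2$ bits. Alice then outputs a number in $[-1,1]$, with expectation $F(S)$. Then $F$ is $t$ times continuously differentiable, and for all $S,G\in\mathbb R^{t\times4t}$,*
$$|\det(\nabla G^\top)F(S)|\le(m^{m^2}M)^{O(\rho)}\,2^{17M/m}\,\|G\|^t.$$

Theorem 3 follows by alternating the two propositions $k$ times (see Appendix B).

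### 5.3 Consequence for Least Squares

Take $u=(\pm1,0)$ and predict $y_1$ linearly from the first $d-2$ coordinates. The optimal squared error is $o(1)$ for typical keys. Only the last of these coordinates depends on $y_1$, so any predictor with squared error below one reveals the sign of $u_1$ through its last coefficient. Theorem 3 therefore gives the same lower bound for Gaussian least squares with unbounded coefficients.

## 6 Conclusion and Discussion

A learner that matches the coverage guarantee of LSTDQ with polynomially many samples must pay nearly $d^2$ in memory times sweeps. Replay can redistribute this cost, but can reduce it only by logarithmic factors.

The result has three limits. The instances use $b\ge d^3$ bits of precision and are exponentially ill-conditioned. The buffer order is fixed, so reshuffling between sweeps is not covered. Finally, we do not know the optimal power of $\log n$.

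# Appendix

## A Proofs of Section 4

### A.1 Proof of Theorem 1

**The Gaussian sample.** Fix $k\le d^{1/3}$. Without the noise of size $\sigma$, a sample in Theorem 3 equals
$$\big(\mathsf L(\zeta,g),\ \epsilon^{k+1}y\big),\qquad\zeta\sim N(0,I_{d-3}),\quad y\sim N(0,I_2),\quad g=u^\top y.$$
Here $\mathsf L=(I+\mathsf K)\mathsf D$. The matrix $\mathsf D$ is diagonal with entries among $1,\epsilon,\dots,\epsilon^{k+1}$, and $\mathsf K$ is the strictly block lower triangular matrix of keys.

Call the keys *good* if $|\mathsf K|\le10d$. By Markov's inequality, this has probability at least $0.99$. Since $\mathsf K^{k+2}=0$, good keys satisfy
$$\|(\epsilon\mathsf L)^{-1}\|\le(20d)^{k+1}\epsilon^{-k-2}\le2^{b/4}.\tag{3}$$

**The instances.** There is one action. The states are $s_\star,s_1,s_0$ and the points of
$$\mathcal X=\{x\in2^{-b}\mathbb Z^{d-2}:\|x\|\le0.01\}.$$
Write $x=(x^-,x^+)$, where $x^+$ is the last coordinate, and let $\mathbf e$ be the last basis vector. Set
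$$\phi(x)=(1,0,x),\quad\phi(s_1)=(0,1,0),\quad\phi(s_\star)=(0,0,\mathbf e),\quad\phi(s_0)=0.$$
The initial state is $s_\star$, and all three special states move to $s_0$.

An instance is specified by $k$, good keys, and a bit $v$. The reward is $v$ at $s_\star$, one at $s_1$, and zero elsewhere. Put $u=(1,v)/\sqrt{1+v^2}$, and let $\ell(x)$ be the last coordinate of $(\epsilon\mathsf L)^{-1}x$, clipped to $[-1,1]$. From $x$, the chain moves to $s_\star$ and $s_1$ with probabilities
$$P_\star(x)=\tfrac13+\tfrac1{10}u_1\ell(x),\qquad P_1(x)=\tfrac13-\tfrac1{10}u_2\ell(x)+2vx^+,$$
and otherwise to $s_0$. Because $vu_1=u_2$, the value at $x$ is $(1+v)/6+vx^+$. Thus $\theta^\star=((1+v)/6,\,1,\,v\mathbf e)$ and $J(\pi)=v$.

To sample from $\mu^D$, draw $y$, and draw $\zeta$ conditioned on $\|\zeta\|\le d$. If $\|y\|>1$, return $s_1$. Otherwise return $\epsilon\mathsf L(\zeta,g)$ rounded to the grid. This point has norm at most $\sqrt\epsilon$.

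**Coverage.** Let $\mathbb E'$ denote expectation given $\|y\|\le1$, an event of constant probability $\kappa$. By Eq. (3), $(\epsilon\mathsf L)^{-1}x$ is within $2^{-b/2}$ of $(\zeta,g)$. Hence $\lambda_{\min}(\Sigma)=\Omega(2^{-b/2})$.

Under $\mathbb E'$, the variable $g$ is centered, has constant variance, and is independent of $x^-$. Let $\tilde g$ be the residual of $\epsilon^{-k-2}x^+$ after regression on $(1,x^-)$. Triangularity of $\mathsf L$ gives $\tilde g=g+o(1)$ in $L^2$. Therefore
$$\mathbb E'[\tilde g\,(x^+-P_\star/2)]=-u_1\mathbb E'[g^2]/20+o(1),\tag{4}$$
which is bounded away from zero.

For $w=\phi^\top\vartheta$, the coordinates of $A^\top\vartheta$ are
$$\kappa\mathbb E'[w\,(1,x^-)],\qquad\kappa\mathbb E'[w\,(x^+-P_\star/2)],\qquad(1-\kappa)w(s_1)-\tfrac\kappa2\mathbb E'[wP_1].$$
These determine, in turn, the projection of $w$ on $(1,x^-)$, its coefficient on $\tilde g$ by Eq. (4), and $w(s_1)$. So $A$ is invertible.

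If $A^\top\vartheta$ is a unit vector, this substitution gives $\|w\|_{L^2}=O(2^{b/4})$ and $\|\vartheta\|=O(2^{b/2})$. Thus $\sigma_{\min}(A)\ge2^{-b}$. If $A^\top\vartheta=(1-\gamma)\phi_0$, the first projection vanishes, and $C^\pi_\phi=\mathbb E[w^2]=O(1)$.

**The reduction.** Suppose that part 3 fails, and put $k=\lceil\log_2n\rceil$. For small enough $c$, we have $k\le d^{1/3}$ and Theorem 3 applies. Pad the buffer to $2^k$ cells. At its first visit, each cell converts its Gaussian sample $(\tilde z,\epsilon^{k+1}\tilde y)$ into a transition and stores the result:

- If $\|\tilde y\|>1$, it uses the transition from $s_1$.
- Otherwise it rounds $\epsilon\tilde z$ to $\mathcal X$ and assigns reward zero. The next state is $s_\star$ with probability $1/3+\tilde y_1/10$, is $s_1$ with probability $1/3-\tilde y_2/10$, and is otherwise $s_0$.

This conversion uses neither $v$ nor the keys. For good keys, it differs from a true transition in three ways.

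First, the noise of size $\sigma$ changes the result with probability $O(d2^{-b})$. This holds because every coordinate being rounded is Gaussian with standard deviation at least the grid width. Second, $\|\zeta\|>d$ has probability at most $e^{-d}$. Third, symmetry gives $\mathbb E'[y\mid\zeta,g]=gu$, so the next-state probabilities given $(\zeta,g)$ are within $O(\sqrt\epsilon)$ of $P_\star(x)$ and $P_1(x)$.

The total variation error over the buffer is therefore $o(1)$. The learner identifies either value of $v$ with probability at least $0.99\cdot2/3-o(1)$, contradicting Theorem 3. ∎

### A.2 Proof of Theorem 2

Use the first $n_0=\lfloor Cd\rfloor$ cells. Each of the $O(d^2)$ sums needed by LSTDQ fits exactly in $O(1)$ words. In each forward sweep, accumulate $\Omega(W)$ of them and leave them in the last cell. Solve the system at the final visit.

For large $C$, the empirical covariance is nonsingular with probability at least $0.99$, by sub-Gaussian covariance concentration for $(1,\zeta,g)$. Let $\widehat{\mathbb E}$ average over the samples in $\mathcal X$, and let $\hat g$ be the empirical counterpart of $\tilde g$. The vector of values of $g$ has independent bounded centered entries, so its projection on the columns $(1,x^-)$ has expected squared norm at most $d$. Hence $\hat g-g$ has empirical $L^2$ norm $O(\sqrt{d/n_0})+o(1)$ with probability at least $0.99$.

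The equation for $s_1$ gives $\theta_2=1$. Using $\hat g$ as the instrument then gives
$$\widehat J=\frac{\widehat{\mathbb E}[\hat g\,\mathbf 1\{s'=s_1\}]}{\widehat{\mathbb E}[\hat g\,(2x^+-\mathbf 1\{s'=s_\star\})]}.$$
By Chebyshev's inequality, with overall probability at least $0.9$, the numerator and denominator are within $O(\sqrt{d/n_0})+o(1)$ of $-u_2\mathbb E'[g^2]/10$ and $-u_1\mathbb E'[g^2]/10$. The denominator is then nonzero, which makes the system nonsingular by the substitution above. Since $u_2/u_1=v$, a large enough $C$ gives the claim. ∎

## B Proofs of Section 5

Throughout, $J_0=10db$ and $\eta=c/(nd)$. Lemmas 4 and 5 are in Appendix C.

For a symmetric variable $H$, normalize $\partial_H$ so that $\partial_He^{\operatorname{tr}PH}=Pe^{\operatorname{tr}PH}$ for symmetric $P$. Then
$$\Delta T(X)=\det(\partial_H)\,T(X(I+H)^{1/2})\big|_{H=0}.\tag{5}$$
To check this, regard $T(XV)$ as a function of $N=VV^\top$. Both sides are linear in a finite Taylor expansion at $N=I$, so it suffices to consider $e^{\operatorname{tr}PN}$. Both sides then equal $e^{\operatorname{tr}P}\det P$, because $\det(\partial_B)$ differentiates each column of $B$ once. In particular, $\Delta T(XO)=\Delta T(X)$ for orthogonal $O$.

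### B.1 Proof of Proposition 1

We first remove one column. Let $X$ have $l\ge3$ columns. Every smooth compactly supported function $f$ on symmetric $l\times l$ matrices satisfies
$$f(I)=\pi^{-l}\int_{\mathbb R^{l\times2}}(\det(\partial)f)(I-ZZ^\top)\,dZ.\tag{6}$$
For $f(N)=e^{\operatorname{tr}PN}$ with $\operatorname{Re}P\succ0$, this is a Gaussian integral. The general case follows by Fourier inversion of $f(N)e^{-\operatorname{tr}N}$.

Write $N=I-ZZ^\top$. Under $\pi^{-l}dZ$,
$$\text{the set }\{N\succ0,\ \det N\le a\}\text{ has measure at most }2\pi a.\tag{7}$$
Indeed, $\det N=\det(I_2-Z^\top Z)$, and $S=Z^\top Z$ has density $(\det S)^{(l-3)/2}/\Gamma_2(l/2)\le1$ on $S\preceq I_2$. Parametrize $I_2-S$ as $\left(\begin{smallmatrix}z+x&y\\y&z-x\end{smallmatrix}\right)$, with Jacobian $2$. For each $z\in[0,1]$, the constraint confines $(x,y)$ to an annulus of area at most $\pi a$.

Put $\tau=4^{-J_0}$. Choose a smooth $\chi$ that is zero on $(-\infty,0]$, is one on $[1,\infty)$, and satisfies $|\chi^{(i)}|\le(Ci)^{2i}$. Apply Eq. (6) to
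$$f(N)=T(XN^{1/2})\,\chi(\log(\det N/\tau)),$$
extended by zero outside $N\succ0$ and cut off away from $0\preceq N\preceq I$. At $N\succ0$, the integrand equals
$$(\det N)^{-1}\det(\partial_H)f\big(N^{1/2}(I+H)N^{1/2}\big)\big|_{H=0}.$$

*The region $\det N>e\tau$.* Here the integrand is $\Delta T(XN^{1/2})/\det N$. By Eq. (7), the weights $1/\det N$ have total mass $O(J_0)$.

*The region $\tau\le\det N\le e\tau$.* Here the weights have total mass $O(1)$. Leibniz's rule gives a combination of derivatives of $H\mapsto T(XN^{1/2}(I+H)^{1/2})$ of order at most $l$. Its coefficients do not depend on $T$ and have total size $l^{O(l)}$.

Replace each derivative by function values, using Lemma 5(a). Since at most two eigenvalues of $N$ differ from one, every resulting matrix $N^{1/2}(I+H)N^{1/2}$ has an eigenvalue of size $O(\sqrt\tau)$. Set that eigenvalue to zero and bound the change by Lemma 4(c).

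We have now written $T(X)$ as a sum of three terms:

- an integral of rank tests;
- an integral of $T(XV)$ over $l\times(l-1)$ matrices with $\|V\|^2\le1+\eta$;
- an error of norm at most $(nb)^{O(d)}2^{6b-J_0}(1+\|X\|^2)$.

The measures have mass $(nb)^{O(d)}$ and depend on neither $T$ nor $X$. Iterate for $l=q,\dots,2t+1$. The masses multiply to at most $\beta$, the matrix products have norm at most $2$, and $2^{6b-J_0}\le\epsilon^t$. Finally, apply the result to $YO$ and average over a uniformly random orthogonal $O$ to make $\Pi$ invariant. ∎

### B.2 Proof of Proposition 2

In this subsection, $\lesssim$ hides a factor $m^{O(m^2)}$. Put $R=4t=0.02m$. For $Y\in\mathbb R^{t\times R}$, let $\langle Y\rangle=\det(I+YY^\top)^{1/2}$. The normalizing constant of the matrix $t$-distribution is
$$\int\langle Y\rangle^{-a}dY=\pi^{tR/2}\,\frac{\Gamma_t((a-R)/2)}{\Gamma_t(a/2)}\qquad(a>t+R-1).$$
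In particular, $\int\langle Y\rangle^{-0.05m}dY\lesssim1$.

We consider finite positive measures $\mu$ on pairs $(K,U)$ and $\nu$ on pairs $(Z,V)$, where $|K|,|Z|\le1$ and $U,V\in\mathbb R^{t\times R}$. Tile each matrix space by cubes $\square$ of diameter one, and define
$$e_\mu(Y)=\sum_\square\mu\{K^\top Y\in\square\}^2,\qquad[\mu]=\int e_\mu(Y)^{1/2}\langle Y\rangle^{0.2m}\,dY.$$
Call $\mu$ *spread* if $\mu\{K^\top Y\in\square\}\lesssim|\mu|\langle Y\rangle^{-0.9m}$ for all $Y$ and $\square$. The definitions for $\nu$ use $ZY^\top$. By transposition, the next three lemmas also hold with the roles exchanged.

The set $\{|K|\le1,\ K^\top Y\in\square\}$ has volume $\lesssim\langle Y\rangle^{-m}$. Thus, if the $K$-marginal has density at most $D$,
$$|\mu|\lesssim[\mu]\lesssim\sqrt{|\mu|D}\lesssim D.\tag{8}$$
The first inequality comes from integrating over $|Y|\le1$ and needs no density bound.

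**Lemma 1.** *Let $\nu$ be spread, let $\nu=\sum_i\nu_i$ with $\nu_i\ge0$, and let $|\chi|\le1$. Put $f_i(\Xi)=\int e^{\mathrm i\,\Xi\cdot Z}\chi\,d\nu_i$. Then*
$$\int\Big(\sum_i|f_i(K^\top Y)|^2\Big)^{1/2}d\mu\lesssim|\nu|\,e_\mu(Y)^{1/2}\langle Y\rangle^{0.05m}.$$

**Proof.** By Cauchy–Schwarz over cubes, it suffices to show
$$\sum_\square\sup_\square\sum_i|f_i|^2\lesssim|\nu|^2\langle Y\rangle^{0.1m},$$
where the sum is over cubes meeting $\{K^\top Y:|K|\le1\}$. With $\Omega=(I+Y^\top Y)^{1/2}$, these cubes lie in $\{|\Xi\Omega^{-1}|\le2\}$.

The one-dimensional Sobolev inequality, applied in each coordinate, gives
$$\sup_\square|f_i|^2\lesssim\sum_{\alpha\in\{0,1\}^{mR}}\int_\square|\partial^\alpha f_i|^2.$$
Differentiation only multiplies $\chi$ by a function bounded by one. A Gaussian integral therefore gives
$$\sum_i\int|\partial^\alpha f_i|^2e^{-|\Xi\Omega^{-1}|^2/2}\,d\Xi\lesssim\langle Y\rangle^m\iint e^{-|(Z-Z')Y^\top|^2/2}\,d\nu\,d\nu.$$
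Summing over cubes and using spreadness bounds the double integral by $\lesssim|\nu|^2\langle Y\rangle^{-0.9m}$. ∎

**Lemma 2.** *If $\nu$ is spread, there is a function $H(K)$ with $\int H\,d\mu\lesssim[\mu]|\nu|$ such that, for all $K$ and all ellipsoids $E$,*
$$\big[\nu|_{\{KZ+V\in E\}}\big]\lesssim\operatorname{vol}(E)\,H(K).$$

**Proof.** Given $Y$, partition $\nu$ into pieces $\nu_\square$ according to the cube containing $ZY^\top$. Define
$$g_{Y,Y'}(K)=\Big(\sum_\square\Big|\int e^{\mathrm iY'\cdot(KZ+V)}d\nu_\square\Big|^2\Big)^{1/2},\qquad H=\iint g_{Y,Y'}\langle Y\rangle^{0.2m}\,dY\,dY'.$$
A density is bounded by the $L^1$ norm of its Fourier transform. Applying this to each $\nu_\square$ and using Minkowski's inequality proves the bound on the restriction.

Spreadness and Lemma 1, respectively, give the two bounds
$$\int g_{Y,Y'}\,d\mu\lesssim|\nu|\min\big\{|\mu|\langle Y\rangle^{-0.45m},\ e_\mu(Y')^{1/2}\langle Y'\rangle^{0.05m}\big\}.$$
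Multiply by $\langle Y\rangle^{0.2m}$. Where $\langle Y'\rangle\le\langle Y\rangle^3$, the first bound is at most
$$|\nu||\mu|\langle Y\rangle^{-0.1m}\langle Y'\rangle^{-0.05m}.$$
Elsewhere, the second is at most
$$|\nu|\,e_\mu(Y')^{1/2}\langle Y'\rangle^{0.2m}\langle Y\rangle^{-0.25m}.$$
Both integrate to $\lesssim[\mu]|\nu|$. ∎

A *box* of shape $P$ is a set
$$\{(K_0+PK',\,U_0+PU'):|K'|,|U'|\le1\},$$
where $P$ is invertible and $\|P\|\le1$. Bob's boxes use right multiplication.

**Lemma 3.** *Let $\mu$ be supported on $|U|\le3$, with bounded $K$-marginal density, and let $0<\theta<1$. Then $\mu$ is the sum of a remainder of mass at most $\theta|\mu|$ and finitely many pieces $\mu_i$. Each piece lies in a box of shape $P_i$ and is spread in the coordinates of that box. Moreover,*
$$\sum_i|\det P_i|^{0.92m}\lesssim1+\log(1/\theta).$$

**Proof.** While the remaining measure $\mu'$ has mass above $\theta|\mu|$, choose a box $E$ that maximizes $\mu'(E)/|\det P|^{0.92m}$ within a factor two. Remove $\mu_i=\mu'|_E$.

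The support is covered by $\lesssim1$ boxes of shape $I$, so $|\mu_i|\gtrsim|\det P_i|^{0.92m}|\mu'|$. Also $\mu'(E)\lesssim D|\det P|^m$, where $D$ bounds the density. Hence the supremum is finite, the removed masses are bounded below, and the procedure ends. The ratios $|\mu_i|/|\mu'|$ sum to at most $1+\log(1/\theta)$, which proves the last claim.

In the coordinates of the chosen box, near-maximality bounds the mass of any box of shape $P'$ by $2|\mu_i||\det P'|^{0.92m}$. The set $\{|K|,|U|\le1,\ K^\top Y\in\square\}$ is covered by $\lesssim\langle Y\rangle^R$ boxes of shape $(I+YY^\top)^{-1/2}$. Since $R=0.02m$, the piece is spread. ∎

**Proof of Proposition 2.** Denote Bob's input by $(Z,C)$. The probability of a transcript is a function of $K$ times a function of $(Z,C)$.

*Step 1: reduction to unit balls.* Split the Gaussians into shells $i-1\le|K|<i$ and $j-1\le|Z|<j$. Divide $K$, $Z$ and $S$ by $i$, $j$ and $ij$. The rescaled densities are bounded by $i^{tm}e^{-(i-1)^2/2}$ and $j^{mR}e^{-(j-1)^2/2}$, whose sums are $\lesssim1$. Undoing the rescaling only decreases derivatives.

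It thus suffices to treat Lebesgue measure on the unit balls, allowing each player a final weight bounded by one. By translating $C$, we may evaluate at $S=0$ and restrict to $|C|\le2$. Near zero, $F$ is then a sum over transcripts of weighted densities of $C-KZ$. It is continuous, because $(Z,KZ)$ has a density and translation is continuous in $L^1$.

*Step 2: refining the protocol tree.* A node carries measures $\mu,\nu$, local coordinates, and contractions $P,Q$. The original $KZ-C$ equals $P(KZ+U+V)Q$ in local coordinates. The player about to speak has $|U|\le3$ (respectively $|V|\le3$), and the listener's measure is spread. At the root, $U=0$, $V=-C$, and $P,Q$ are identities.

Suppose Alice speaks. Split $\mu$ according to her message probabilities, and apply Lemma 3 to each part with $\theta=4^{-M}$. Set the remainders aside. For a piece in a box with center $(K_i,U_i)$ and shape $P_i$,
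$$KZ+U+V=P_i(K'Z+U'+V'),\qquad V'=P_i^{-1}(K_iZ+U_i+V).$$
Create a child with measure $\mu_i$ and the restriction $\nu_i$ of $\nu$ to $|V'|\le3$. Since $|K'Z+U'|\le2$, this restriction does not affect the density near zero. Bob's turn is symmetric.

For each node define
$$\lambda=|\det P\det Q|,\qquad w=\frac{[\text{speaker's measure}]\cdot|\text{listener's measure}|}{|\det P|^R\,|\det Q|^t}.$$

*Step 3: summing the weights.* For every $K$ in the support of $\mu_i$, the measure $\nu_i$ is supported where $KZ+V$ lies in an ellipsoid of volume $\lesssim|\det P_i|^R$. Lemma 2 gives
$$[\nu_i]\,|\mu_i|\,|\det P_i|^{-R}\lesssim\int H\,d\mu_i.$$
Summing over all messages and pieces shows that the children's weights total $\lesssim w$. With $\Gamma=(m^{m^2}M)^{O(\rho)}$, we obtain
$$\sum_{\text{leaves}}w\le\Gamma.\tag{9}$$

The local marginal densities of $K$ and $Z$ are $\lesssim|\det P|^m$ and $\lesssim|\det Q|^m$. By Eq. (8), $w\lesssim\lambda^{0.98m}$. If the speaker's measure is replaced by a remainder, this improves to $w\lesssim2^{-M}\lambda^{0.98m}$.

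For a fixed transcript, Lemma 3 gives $\sum\lambda^{0.92m}\le\Gamma$ over all nodes consistent with it. There are $2^M$ transcripts, so after enlarging $\Gamma$,
$$\sum_{\text{leaves}}w\lambda^{-0.06m}\le2^M\Gamma.\tag{10}$$

*Step 4: differentiating.* Near zero, the density for a transcript is a finite sum over its leaves and remainders. Each term carries a product weight bounded by one. By Lemma 1, its Fourier transform $\hat f$ in local coordinates satisfies
$$|\det P|^{-R}|\det Q|^{-t}\int\langle Y\rangle^{0.15m}|\hat f(Y)|\,dY\lesssim w.$$
Each term is therefore $C^t$. The same estimate at the root bounds all derivatives through order $t$ uniformly over the shells of Step 1, so we may differentiate their sum.

Since $\|Q\|\le1$, the symbol of $\det(\nabla G^\top)$ in local coordinates obeys
$$|\det(P^{-\top}YQ^{-\top}G^\top)|\le\|G\|^t\langle Y\rangle/\lambda.$$
Each term thus contributes $\lesssim\|G\|^tw/\lambda$. The remainders, summed over all transcripts, contribute $\lesssim\Gamma\|G\|^t$. For the leaves, Hölder's inequality between Eqs. (9) and (10) gives
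$$\sum w/\lambda\le\Gamma\,2^{M/(0.06m)}\le\Gamma\,2^{17M/m}.\qquad∎$$

### B.3 Proof of Theorem 3

A block exchanges $M=2pWb$ bits with the rest of the buffer, in $2p$ messages. For small $c$ and large $d$, our parameters satisfy
$$p,k\le t,\qquad2^{17M/m}\le\epsilon^{-t/4}.\tag{11}$$
Let $\delta_j$ be the supremum of $\mathbb E\|\Delta T_{\mathcal I}(X)\|$ over dyadic blocks of length $2^j$ and fixed $X\in\mathbb R^{d_j\times q}$ with $2t<q\le d_j$ and $\|X\|\le\epsilon^{-1/2}$. The expectation is over the keys. A single cell sees one sample, smoothed by Gaussian noise, so $\delta_0=0$.

**Replacing a block by $2t$ samples.** Let $T$ be the function of a block of length $2^{j-1}$, and let $\widetilde T(Y)=\int T(YV)\,d\Pi(V)$. Take $Y=\mathsf E_j(X')$, where $X'$ has at most $d_j$ columns and $\|X'\|\le2\epsilon^{-1/2}$.

Except with probability $\epsilon^t$ over $K_j$, we have $2\|Y\|\le\epsilon^{-1/2}$. On the exceptional event, Lemma 4(b) and Cauchy's estimate bound every rank test by $\beta$. Since $K_j$ is independent of the earlier keys, Proposition 1 gives
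$$\mathbb E\|T(Y)-\widetilde T(Y)\|\le\beta(\delta_{j-1}+\epsilon^t).\tag{12}$$

By invariance, $\Pi$ is a signed mixture, of mass at most $\beta$, of laws of
$$\binom ZG\Theta,\qquad\Theta=(Z^\top Z+G^\top G)^{-1/2}\Theta_0.$$
Here $\Theta_0$ is fixed, $Z$ has $m$ rows, and $Z,G$ are independent standard Gaussian matrices with $2t$ columns. Thus $\widetilde T(Y)$ is a signed mixture of terms
$$\mathbb E_{Z,G}\,T\left(\binom Z{K_jZ+\epsilon X'G}\Theta\right).\tag{13}$$

**The induction.** Fix $X$ as in the definition of $\delta_j$. Since $q\ge t+2$, we may rotate its columns so that the first $t$ have zeros in the last two rows. Write these columns as $U\Lambda$, where $U$ has $t$ orthonormal columns and zero last two rows, and $\|\Lambda\|\le\epsilon^{-1/2}$. Then $K=U^\top K_j$ is standard Gaussian and independent of $(I-UU^\top)K_j$.

By Lemma 5(b), up to an error of $\beta\epsilon^t$,
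$$2^q\Delta T_{\mathcal I}(X)=\int T_{\mathcal I}(X(I+B))\,d\omega_q(B).$$
Insert Eq. (2) and replace both factors by their interpolants. By Eq. (12) and Lemma 4(a), this costs at most $\beta(\delta_{j-1}+\epsilon^t)$ in expectation.

Expand both factors by Eq. (13), concatenating their Gaussian matrices so that $Z,G$ have $4t$ columns. Expand $\omega_q$ along its first $t$ rows as in Lemma 5(b). Each term integrates a $t\times t$ submatrix $B'$ against $\omega_t$. Let $G'$ consist of the rows of $G$ indexed by the columns of $B'$.

Condition on the earlier keys, $(I-UU^\top)K_j$, $G$, the mixture parameters, and the other entries of $B$. It remains to bound
$$\mathbb E_K\Big\|\int\mathbb E_Z\,f(Z,\,KZ+\epsilon\Lambda B'G')\,d\omega_t(B')\Big\|.\tag{14}$$
Here $f(Z,C)$ is the join of two behaviors, so it is itself a behavior. The function $f$ does not depend on $K$ or $B'$.

Let Bob run the machine $f(Z,C)$. Let Alice, who knows $K$, send the states attaining the successive maxima in the norm in Eq. (14) and output the sign of the resulting entry. For this protocol, Eq. (14) equals $\int F(\epsilon\Lambda B'G')\,d\omega_t(B')$.

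The operator $\det(\partial_{B'})$ acts on $F$ as $\det(\epsilon\Lambda)\det(\nabla G'^\top)$. Lemma 5(b), Proposition 2 and Eq. (11) therefore bound Eq. (14) by
$$\beta^p\,\epsilon^{t/2}\,\epsilon^{-t/4}\,\|G'\|^t.$$
Integrating over the conditioned variables costs another factor $\beta$. Hence
$$\delta_j\le\beta\delta_{j-1}+\beta^{p+1}\epsilon^{t/4}.$$
Since $\beta=\epsilon^{-o(1)}$ and $p,k\le t$, we conclude that $\delta_k\le\epsilon^{t/5}\le\epsilon$.

**The last mask.** Apply Eqs. (12) and (13) to the whole buffer, with $j=k+1$ and $X'=X_u$. Only one row of $K_{k+1}Z+\epsilon X_uG$ depends on $u$. Given $Z$, $G$ and all other rows of the keys, this row is Gaussian with covariance $Z^\top Z$. Changing $u$ moves its mean by at most $2\epsilon|G|$.

We have $\mathbb E\operatorname{tr}(Z^\top Z)^{-1}=2t/(m-2t-1)\le1$, so the expected total variation distance is $O(d\epsilon)$. The two key-averaged behaviors of the buffer therefore differ by at most $\beta\epsilon\le\sqrt\epsilon$ in norm. Passing each sweep's final state to the next sweep is one of the strategies in that norm, so the same bound holds for the output. ∎

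## C Technical Tools

**Lemma 4.** *Arrays and block functions have the following properties.*

*(a) $\|T\star T'\|\le\|T\|\|T'\|$.*

*(b) For $X$ with at most $d$ columns, $H\mapsto T_{\mathcal I}(X(I+H)^{1/2})$ extends holomorphically to complex symmetric $|H|<\eta$, with norm at most two.*

*(c) $\|T_{\mathcal I}(X)-T_{\mathcal I}(X')\|\le Cn\sigma^{-2}|XX^\top-X'X'^\top|$.*

**Proof.** (a) Let $N(h)$ be the norm of the subarray following a history $h$. The ratios $N(h,\alpha,\alpha')/N(h)$ sum to at most one over $\alpha'$. They define a machine, possibly halting early, whose array is $|T|/\|T\|$. Joining two such machines gives another, of norm at most one.

(b) The parameter $H$ changes the covariance of the latent Gaussian multiplying $X$ to $I+H$. This density is holomorphic in $H$, and its modulus integrates to
$$|\det(I+H)|^{-1/2}\det\big(\operatorname{Re}(I+H)^{-1}\big)^{-1/2}\le e^{Cd\|H\|}.$$
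Take the product over at most $n$ samples.

(c) The norm is at most twice the total variation distance between the samples. Both covariances dominate $\sigma^2I$, so the Gaussian divergence formula and Pinsker's inequality give the bound. ∎

**Lemma 5.** *Let $f$ be a holomorphic function of a symmetric or unrestricted matrix of order at most $d$, with norm at most two on the Frobenius ball of radius $\eta/3$. The measures below do not depend on $f$ and are supported on real matrices of Frobenius norm at most $\eta/5$.*

*(a) Each derivative of $f$ at zero of order at most $d$ equals an integral of $f$ against a signed measure of mass $(nb)^{O(d)}$, up to an error of $(nb)^{O(d)}2^{-J_0}$.*

*(b) For $q\le d$, there are a signed measure $\omega_q$ and a function $\Phi_q$ on $q\times q$ matrices, with $|\omega_q|,\|\Phi_q\|_1\le\beta$, such that*
$$\int g\,d\omega_q=\int\Phi_q\det(\partial_B)g\,dB\quad\text{for all }g\in C^q,$$
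$$\Big\|\int f\,d\omega_q-\det(\partial_B)f(0)\Big\|\le\beta2^{-J_0}.$$
*For $q\ge t$, the measure $\omega_q$ is a sum of $\binom qt$ product measures. Each is the product of $\omega_t$, on a square submatrix of the first $t$ rows, and a measure of mass at most $\beta$ on the other entries.*

**Proof.** Put $h=\eta/(10d)$. Bernstein's inequality gives $|g'(0)|\le(J_0/h)\sup_{[-h,h]}|g|$ for polynomials of degree at most $J_0$. By Hahn–Banach, a signed measure $\varpi$ on $[-h,h]$ of mass at most $J_0/h$ represents this functional.

Let $\varphi(x)=\varpi((x,h])$ on $[-h,h]$. Then $\|\varphi\|_1\le2J_0$, and $\int\varphi g'=\int g\,d\varpi$ for all $g\in C^1$. In particular, $\int\varphi g=g(0)$ for polynomials of degree below $J_0$.

For (a), convolve one copy of $\varpi$ for each differentiation. For (b), put $\Phi_q(B)=\prod_{i,j}\varphi(B_{ij})$. Define $\omega_q$ by expanding the determinant and replacing $\varphi$ by $\varpi$ in each differentiated entry. Laplace's expansion gives the stated product form.

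Both constructions are exact for polynomials of degree below $J_0$. By Cauchy's estimate, the corresponding Taylor remainder of $f$ is $O(2^{-J_0})$ on the ball of radius $\eta/6$. This ball contains both supports, which have radius at most $\sqrt2\,dh$. ∎
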